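\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The I-Projection onto the Whole Blind Spot\\ of Conformal Test Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

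\begin{document}
\maketitle

\begin{abstract}
Conformal test martingales cannot detect a stream whose conformal p-values are IID uniform. Hallberg Szabadv\'ary found the distribution closest in KL divergence to a target $T$ among those with the same score law as the null $P$. Sampling from it independently hides a change. We remove the independence restriction and project onto \emph{all} streams that start with $m$ observations from $P$, continue for $n$ more, and have exactly IID uniform p-values. This projection is unique and satisfies a Pythagorean identity. For atomless null scores it is strictly closer to the target than the independent one at every $m$ and $n$, unless the target is already invisible. Our main theorem gives the size of the improvement. If $m\to\infty$ and $n/(m+n)\to\lambda\in[0,1]$, then $m$ times the saving per observation converges. The limit is finite exactly when the score log-likelihood ratio has finite weighted Dirichlet energy, and it is then an explicit function of the singular values of an integral operator. No smoothness is assumed.
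\end{abstract}

\section{Introduction}

A conformal test martingale (CTM) tests exchangeability by betting against the uniformity of conformal p-values \citep{vovk2003,alrw}. The p-values depend on the data only through a conformity function $A$, so some changes go unnoticed \citep{hs-note}. Write $P_S=P\circ A^{-1}$ for the score law of $P$. \citet[Theorem ``Existence and uniqueness of the $A$-cryptic I-projection'']{hs} proved that if
\[
d:=D(P_S\|T_S)<\infty,
\]
then the KL divergence $D(Q\|T)$ has a unique minimiser $Q^*$ over $[P]_A=\{Q:Q_S=P_S\}$. Its density with respect to $T$ is $(dP_S/dT_S)\circ A$, and $D(Q^*\|T)=d$. An adversary who switches from $P$ to IID draws from $Q^*$ therefore stays hidden at a cost of $d$ per observation.

The class $[P]_A$ describes only part of the blind spot. A CTM sees the ranks of the scores, and an adversary who has watched the stream can keep the ranks uniform while changing the law of the scores. \citet{hs} lists independence as a limitation and announces an extended treatment, but states no result for dependent streams.

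\textbf{Contributions.} We solve the projection problem on the whole blind spot.
\begin{enumerate}
\item For an arbitrary target process at finite divergence from the blind spot, the I-projection exists, is unique, has a density of exponential form, and satisfies a Pythagorean identity (Theorem~\ref{thm:projection}).
\item For a change from $P$ to $T$ after $m$ observations, $Q^*$ is recovered as $m\to\infty$. For atomless $P_S\ne T_S$ it is never optimal at finite $m$ (Theorem~\ref{thm:change}).
\item For atomless $P_S$, we give a necessary and sufficient condition for the saving per observation to be $O(1/m)$, and find the exact constant for every ratio of horizon to $m$ (Theorem~\ref{thm:main}). This is the main result.
\end{enumerate}

The first result applies the I-projection theory of \citet{csiszar}. Without ties it is a Schr\"odinger problem \citep{leonard} whose two marginals are the clean sample and the ranks. That uniform sequential ranks do not force exchangeability is known from the predictive rule of \citet{hill}; see also \citet{gnedin} and \citet{bissiri}. Recent work studies the detection delay of conformal methods for independent data \citep{br} and the blind sets of monitors that must tolerate drift \citep{atarmla}. To our knowledge, the least cost of exact evasion by a dependent stream has not been determined before.

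\section{Background}

Let $\ZZ$ be a standard Borel space, let $A\colon\ZZ\to\mathbb R$ be measurable, and put $\alpha_i=A(z_i)$. The conformal p-values are
\[
p_k=\frac{|\{i\le k:\alpha_i<\alpha_k\}|+\tau_k|\{i\le k:\alpha_i=\alpha_k\}|}{k},
\]
where the $\tau_k$ are IID uniform on $[0,1]$ and independent of the data. A CTM is a non-negative process, adapted to the p-values and started at $1$, that is a martingale when they are IID uniform. Fix $m,n\ge1$. We call $x=(z_1,\dots,z_m)$ the \emph{clean sample}. Let $\sigma$ be the ordering of $\alpha_1,\dots,\alpha_{m+n}$, with ties broken uniformly at random. We use a standard fact about sequential ranks.

\begin{proposition}\label{prop:ranks}
Under any law of the data, $p_1,\dots,p_{m+n}$ are IID uniform if and only if $\sigma$ is uniform.
\end{proposition}
\begin{proof}
Given the data, the integers $\lceil kp_k\rceil$ are independent, each uniform over the ranks that $\alpha_k$ can take among $\alpha_1,\dots,\alpha_k$. The sequential ranks of $\sigma$ have the same conditional law. The fractional parts of the $kp_k$ are IID uniform and independent of these integers. Finally, orderings correspond bijectively to vectors of sequential ranks.
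\end{proof}

\begin{definition}[Blind spot]
$\cB_{m,n}$ is the set of laws on $\ZZ^{m+n}$ under which $x\sim P^m$ and $p_1,\dots,p_{m+n}$ are IID uniform.
\end{definition}

No other continuation of the clean sample is invisible. If the p-values are not IID uniform, some event has probability above its Lebesgue measure, and a CTM that stakes everything on this event gains in expectation.

Let $\chi(z)$ be the vector with entries $\Pr(\sigma=s\mid z)-1/(m+n)!$, indexed by orderings $s$. By Proposition~\ref{prop:ranks}, the condition on the p-values reads $\EE_\QQ\chi=0$.

\section{The I-Projection onto the Whole Blind Spot}

Complete proofs of the three theorems are in Appendix~\ref{app}.

\begin{theorem}[Existence, uniqueness and density]\label{thm:projection}
Let $\TT$ be any law on $\ZZ^{m+n}$ under which $x\sim P^m$, and suppose $D(\QQ\|\TT)<\infty$ for some $\QQ\in\cB_{m,n}$. Then $D(\cdot\|\TT)$ has a unique minimiser $\QQ^*$ over $\cB_{m,n}$. For some measurable set $G$ and some vector $\theta$,
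\begin{equation}\label{eq:density}
\frac{d\QQ^*}{d\TT}=\frac{\mathbf 1_G\,e^{\langle\theta,\chi\rangle}}{\EE_\TT[\mathbf 1_G\,e^{\langle\theta,\chi\rangle}\mid x]}.
\end{equation}
Every $\QQ\in\cB_{m,n}$ satisfies
\begin{equation}\label{eq:pyth}
D(\QQ\|\TT)=D(\QQ\|\QQ^*)+D(\QQ^*\|\TT).
\end{equation}
\end{theorem}

\textbf{Pythagorean identity.} From now on $\TT=P^m\otimes T^n$ and $d<\infty$. The stream $\QQ^\iid=P^m\otimes(Q^*)^n$ has IID scores, so it lies in $\cB_{m,n}$, and its cost is $nd$. By \eqref{eq:pyth}, the saving per observation also measures the divergence between the two projections:
\begin{equation}\label{eq:gamma}
\gamma_{m,n}:=d-\frac1nD(\QQ^*\|\TT)=\frac1nD(\QQ^\iid\|\QQ^*).
\end{equation}
The clean scores cut $\mathbb R$ into gaps $J_0,\dots,J_m$, listed from left to right. Let $\nu$ be the vector that counts the later scores in each gap.

\begin{theorem}[Comparison with the independent projection]\label{thm:change}
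\leavevmode
\begin{enumerate}
\item[(i)] $\gamma_{m,n}$ is non-increasing in $n$, and $\sup_n\gamma_{m,n}\to0$ as $m\to\infty$.
\item[(ii)] If $P_S$ is atomless, then $d\QQ^*/d\TT=w(\nu)/\EE_\TT[w(\nu)\mid x]$ for a positive function $w$. If also $T_S\ne P_S$, then $\gamma_{m,n}>0$ for all $m,n\ge1$.
\end{enumerate}
\end{theorem}

To describe the size of $\gamma_{m,n}$, let $P_S$ be atomless with distribution function $\Phi$. If $T_S\ll P_S$, let $h$ be the log-density of $\Phi(A(z))$ under $z\sim T$. Then $h\in L^1(0,1)$ and $d=-\int h$. The \emph{energy} of a function $g$ on $(0,1)$ is
\[
\cE(g)=\int_0^1u(1-u)\,g'(u)^2\,du,
\]
and is infinite if $g$ has no locally absolutely continuous version. Put $\cE=\cE(h)$ if $T_S\ll P_S$, and $\cE=\infty$ otherwise.

Let $\Pi f=f-\int f$, and let $L^2_0$ be the space of mean-zero functions in $L^2(0,1)$. For $g$ of finite energy, define an operator on $L^2_0$ by
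\[
K_gf=\Pi(g'F),\qquad F(u)=\int_0^uf.
\]
It is Hilbert--Schmidt (Lemma~\ref{lem:operator}). For a Hilbert--Schmidt operator $K$, let $s_j$ be the eigenvalues of $((\Id+K)^*(\Id+K))^{1/2}$, with multiplicity. For $\lambda\in[0,1]$ put
\begin{equation}\label{eq:kappa}
\kappa_\lambda(K)=\frac12\|K\|_\HS^2-\sum_j\int_1^{s_j}\bigl(t-\rho_\lambda(t)\bigr)dt,
\qquad
\rho_\lambda(t)=\frac{2t}{1-\lambda+\sqrt{(1-\lambda)^2+4\lambda t^2}}.
\end{equation}

\begin{theorem}[Exact value of dependence]\label{thm:main}
Let $P_S$ be atomless and $d<\infty$. Let $m\to\infty$, with $n=n(m)\ge1$ and $n/(m+n)\to\lambda\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\cE<\infty$, then
\[
\min_{\QQ\in\cB_{m,n}}\frac1nD(\QQ\|P^m\otimes T^n)=D(P_S\|T_S)-\frac{\kappa_\lambda(K_h)+o(1)}{m}.
\]
Moreover, with $\Var h=\int(\Pi h)^2$,
\[
\frac{\cE}{4(1+\sqrt\cE)}\le\kappa_1(K_h)\le\kappa_\lambda(K_h)\le\kappa_0(K_h)=\frac{\cE-\Var h}{2}.
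\]
\item[(ii)] If $\cE=\infty$, then $m\gamma_{m,n}\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Group the gaps into finitely many blocks. Any coupling of the block lengths with the block counts extends to an exactly invisible stream. After rescaling, the best coupling solves a Gaussian entropic transport problem, which gives \eqref{eq:kappa} for a finite-dimensional version of $K_h$. What the blocks miss is bounded by a problem with one observation, and then by a Poincar\'e inequality. For (ii), the antisymmetric part of the block operator encodes a discrete energy of $h$, so a bound on $m\gamma_{m,n}$ forces regularity.
\end{proof}

\begin{remark}[When independence is enough]
For fixed $n$, Theorem~\ref{thm:change}(i), \eqref{eq:gamma} and Pinsker's inequality show that the law of the last $n$ observations under $\QQ^*$ tends to $(Q^*)^n$ in total variation. This recovers the projection of \citet{hs} under its own hypothesis. If $P_S$ is atomless and $0<\cE<\infty$, then $D(\QQ^\iid\|\QQ^*)\sim\kappa_\lambda(K_h)\,n/m$. The two projections then merge in KL divergence exactly when $n=o(m)$.
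\end{remark}

\begin{remark}[Connection to empirical transport]
For a quantile function $g$, $\cE(g)$ is the functional $J_2$ with which \citet{bl} characterise the rate $1/m$ for the expected squared Wasserstein error of an empirical measure. Here it is applied to a log-likelihood ratio, which need not be monotone.
\end{remark}

\section{Examples: Exponential Tilts and Gaussian Shifts}

Suppose $h(u)=au+\text{const}$. On the plane spanned by $\cos2\pi ju$ and $\sin2\pi ju$, the operator $K_h$ is $a/(2\pi j)$ times a quarter turn. Each singular value $\sqrt{1+a^2/(2\pi j)^2}$ therefore occurs twice, and
\[
\kappa_0=\frac{a^2}{24},\qquad
\kappa_1=2\sum_{j\ge1}\Bigl(\sqrt{1+\frac{a^2}{4\pi^2j^2}}-1\Bigr).
\]
For large $|a|$ the constant is of order $a^2$ for short attacks and of order $|a|\log|a|$ for long ones.

In the Gaussian example of \citet[Appendix B]{hs}, the score is a decreasing function of an absolute residual $r$. Under $P$ it is half-normal, with distribution function $\Psi$, and the likelihood ratio of $T$ is $e^{-\mu^2/2}\cosh\mu r$, where $\mu$ is the mean of the signed residual under $T$. Hence
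\[
\cE=\mu^2\int_0^\infty\frac{\Psi(r)(1-\Psi(r))}{\Psi'(r)}\tanh^2(\mu r)\,dr.
\]
For $\mu\ne0$ the integrand is asymptotic to $1/r$, so $\cE=\infty$. The saving per observation tends to zero, but more slowly than $1/m$.

\section{Discussion}

\textbf{Adversarial implications.} After a long clean period, no exactly invisible strategy beats the cost $d$ by a fixed amount per observation. The smaller saving that dependence does offer can be sustained indefinitely. The construction in Lemma~\ref{lem:blocks}(i) does not involve $n$. Thus, when $\cE<\infty$, one infinite invisible stream saves $(\kappa_1(K_h)-o(1))/m$ per observation at every horizon.

\textbf{Full conformal prediction.} When scores are recomputed at each step, uniformity of the p-values is still equivalent to uniformity of $(\lceil kp_k\rceil)_k$. This is a finite set of bounded linear constraints, so Theorem~\ref{thm:projection} and its proof carry over with the corresponding $\chi$. The other two theorems use a fixed $A$.

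\textbf{Limitations.} Theorem~\ref{thm:main} requires atomless null scores. When $\cE=\infty$, we show that the saving is $o(1)$ and of larger order than $1/m$, but we do not find its rate. The adversary knows $P$, $T$ and $A$ and sees the clean scores, but not the tie-breakers.

\textbf{Ethics statement.} Our constructions show how a conformal monitor can be evaded. The matching bounds tell its operator how far any exactly invisible stream must remain from the adversary's target.

\appendix
\section{Proofs}\label{app}

\subsection{The projection}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
Among the members of $\cB_{m,n}$ with finite divergence from $\TT$, choose a sequence along which $\TT(d\QQ/d\TT>0)$ tends to its supremum. A mixture $\QQ_0$ of this sequence, with positive and sufficiently fast decreasing weights, lies in $\cB_{m,n}$ and has finite divergence. Put $G=\{d\QQ_0/d\TT>0\}$. By maximality, every member of finite divergence is concentrated on $G$.

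Let $Z_\theta(x)$ be the denominator in \eqref{eq:density} and $\Lambda(\theta)=\EE\log Z_\theta(x)$. Data processing, conditionally on $x$, gives $0\le-\Lambda(0)\le D(\QQ_0\|\TT)$. Since $\chi$ is bounded, $\Lambda$ is finite, convex and differentiable. Its gradient is the mean of $\chi$ under the law \eqref{eq:density}.

Let $\Theta$ be the subspace of those $\theta$ for which $\langle\theta,\chi\rangle$ is $\QQ_0$-a.s.\ a function of $x$. That function has mean zero, so $\Lambda$ is invariant under translation by $\Theta$. For $\theta\notin\Theta$,
\[
\lim_{t\to\infty}\frac{\Lambda(t\theta)}t
=\EE\Bigl[\operatorname*{ess\,sup}_{\QQ_0(\cdot\mid x)}\langle\theta,\chi\rangle\Bigr]
>\EE_{\QQ_0}\langle\theta,\chi\rangle=0.
\]
Thus $\Lambda$ tends to infinity along every ray in $\Theta^\perp$, and by convexity it attains its minimum. Define $\QQ^*$ by \eqref{eq:density} at a minimiser $\theta$. It has $x\sim P^m$ and $\EE_{\QQ^*}\chi=0$, so it lies in $\cB_{m,n}$.

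Let $\QQ\in\cB_{m,n}$. If $\QQ\ll\QQ^*$, then $\log(d\QQ^*/d\TT)=\langle\theta,\chi\rangle-\log Z_\theta(x)$ is $\QQ$-integrable with mean $-\Lambda(\theta)$. This mean is the same for $\QQ=\QQ^*$, which proves \eqref{eq:pyth}. If $\QQ\not\ll\QQ^*$, both sides of \eqref{eq:pyth} are infinite. Optimality and uniqueness follow from \eqref{eq:pyth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
(i) By Proposition~\ref{prop:ranks}, $\cB_{m,n}$ is invariant under separate permutations of the first $m$ and the last $n$ coordinates. So is $\TT$, and by uniqueness so is $\QQ^*$. The chain rule gives $D(\QQ^*\|\TT)=\sum_{j\le n}d_j$, where $d_j$ is the expected divergence from $T$ of the law of $z_{m+j}$ given its past. For $j\ge2$, dropping $z_{m+1}$ from the conditioning cannot increase $d_j$, and by symmetry turns it into $d_{j-1}$. Hence $d_j$ is non-decreasing. For $n'<n$, the marginal of $\QQ^*$ on the first $m+n'$ coordinates lies in $\cB_{m,n'}$ and costs $\sum_{j\le n'}d_j$. Therefore $\gamma_{m,n'}\ge\gamma_{m,n}$.

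Now take $n=1$, and let $\mu_m$ be the law of $\alpha_{m+1}$ under $\QQ^*$. Fix $s$ and put $M=|\{i\le m:\alpha_i\le s\}|$. If $\alpha_{m+1}\le s$, then $(m+1)p_{m+1}\le M+1$. Otherwise $(m+1)p_{m+1}\ge M$. Since $p_{m+1}$ is uniform and $M/m\to P_S((-\infty,s])$ in probability, $\mu_m\to P_S$ weakly. Data processing and lower semicontinuity give
\[
\liminf_m(d-\gamma_{m,1})\ge\liminf_mD(\mu_m\|T_S)\ge d.
\]

(ii) Almost surely every gap has positive mass under $P_S$, and hence under $T_S$. Given $x$, draw the later observations independently from
\[
\sum_iP_S(J_i)\,T(\,\cdot\mid A\in J_i).
\]
The counts $\nu$ then have the same law as under $P^{m+n}$. The stream is symmetric within each of its two segments, so $\sigma$ is uniform given $\nu$. The stream therefore lies in $\cB_{m,n}$. Computing its cost and using the log-sum inequality,
\begin{equation}\label{eq:gapcost}
d-\gamma_{m,n}\le\EE\sum_iP_S(J_i)\log\frac{P_S(J_i)}{T_S(J_i)}\le d.
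\end{equation}
Its law is equivalent to $\TT$, so we may take $G=\ZZ^{m+n}$. The convex function $\Lambda$ is then invariant under relabelling within segments, and averaging gives an invariant minimiser $\theta$. Its entries depend only on how the two segments interleave. No clean score is tied with a later one, $\TT$-a.s., so $e^{\langle\theta,\chi\rangle}$ is a function $w(\nu)$.

If $\gamma_{m,n}=0$, then $\QQ^*=\QQ^\iid$, that is,
\[
\prod_{j\le n}\frac{dP_S}{dT_S}(\alpha_{m+j})=\frac{w(\nu)}{\EE_\TT[w(\nu)\mid x]}\qquad\TT\text{-a.s.}
\]
Thus $dP_S/dT_S$ is positive $T_S$-a.e. Restricting all later scores to $J_0$ shows that it is a.e.\ constant on $J_0$, for almost every $x$. For each $\eps>0$ we have $P_S(J_0)>1-\eps$ with positive probability. So $dP_S/dT_S$ is constant, and $T_S=P_S$.
\end{proof}

\subsection{The operators}

For an operator, $\|\cdot\|$ denotes the operator norm. Extending $K$ by zero to a larger space does not change $\kappa_\lambda(K)$.

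\begin{lemma}[Properties of $\kappa_\lambda$]\label{lem:kappa}
We have $\kappa_1(K)\le\kappa_\lambda(K)\le\kappa_0(K)=\frac12\|K\|_\HS^2$. The value $\kappa_\lambda(K)$ is continuous in $\lambda$, and is continuous in $K$ for the Hilbert--Schmidt norm. In finite dimension,
\begin{equation}\label{eq:finite}
\kappa_\lambda(K)=\sum_j\int_1^{s_j}\rho_\lambda-\tr K,\qquad
\kappa_1(K)=\max_{U\text{ orthogonal}}\tr[(U-\Id)(\Id+K)].
\end{equation}
In that case, compressing $K$ to a subspace cannot increase $\kappa_1$, and
\begin{equation}\label{eq:anti}
\|K-K^*\|_\HS^2\le8(1+\|K\|)\,\kappa_1(K).
\end{equation}
\end{lemma}
\begin{proof}
For $t>0$, the number $\rho_\lambda(t)$ is the positive root of $\lambda t\rho^2+(1-\lambda)\rho=t$. It lies between $\rho_1(t)=1$ and $\rho_0(t)=t$. So $\omega_\lambda(s):=\int_1^s(t-\rho_\lambda(t))dt$ lies between $\omega_0(s)=0$ and $\omega_1(s)=(s-1)^2/2$. The self-adjoint Hilbert--Schmidt operator $B=K+K^*+K^*K$ has eigenvalues $s_j^2-1$, so $\sum_j(s_j-1)^2<\infty$. This gives the inequalities, and continuity in $\lambda$ by dominated convergence.

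Next, $\sum_j\omega_\lambda(s_j)=\tr(B^2\varphi(B))$, where $\varphi(y)=\omega_\lambda(\sqrt{1+y})/y^2$ extends continuously to $[-1,\infty)$. As functions of $K$, $B^2$ is continuous in trace norm and $\varphi(B)$ in operator norm. This gives continuity in $K$.

The first formula in \eqref{eq:finite} follows from $\sum_j(s_j^2-1)=2\tr K+\|K\|_\HS^2$. The second follows from $\sum_js_j=\max_U\tr[U(\Id+K)]$. Restricting $U$ to act as the identity on the complement of a subspace proves the claim on compressions.

Finally, write $\Id+K=US$ with $U$ orthogonal and $S\ge0$. Then
\[
\kappa_1(K)=\tr[(\Id-U)S]=\tfrac12\|(\Id-U)S^{1/2}\|_\HS^2.
\]
As $S$ is symmetric, $\|K-K^*\|_\HS\le2\|(\Id-U)S\|_\HS\le2\sqrt{2\kappa_1(K)\|S\|}$, which gives \eqref{eq:anti}.
\end{proof}

Let $g\in L^1(0,1)$. A partition $\pi\colon0=u_0<\dots<u_k=1$ is \emph{admissible} if its interior points are Lebesgue points of $g$; there $g$ is given its Lebesgue value. Write $\ell_b=u_b-u_{b-1}$, and let $\bar g_b$ be the mean of $g$ on the $b$th cell. We identify vectors in $\mathbb R^k$ with step functions on $\pi$, and write $V_\pi\subset L^2_0$ for those of mean zero. For $f\in V_\pi$, with $F(u)=\int_0^uf$, put
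\begin{equation}\label{eq:Kpi}
K_g^\pi f=\Pi\Bigl(\frac{g(u_b)F(u_b)-g(u_{b-1})F(u_{b-1})}{\ell_b}-\bar g_bf_b\Bigr)_{b\le k}.
\end{equation}
The products at $u_0$ and $u_k$ are read as zero.

\begin{lemma}[Block operators]\label{lem:operator}
For every admissible $\pi$,
\begin{equation}\label{eq:discrete}
\cE^\pi(g):=\sum_{b=2}^{k-1}u_{b-1}(1-u_b)\frac{(g(u_b)-g(u_{b-1}))^2}{\ell_b}\le4(1+\|K_g^\pi\|)\,\kappa_1(K_g^\pi).
\end{equation}
If $\cE(g)<\infty$, then $\|K_g\|_\HS^2=\cE(g)-\Var g$, and $K_g^\pi\to K_g$ in Hilbert--Schmidt norm along the dyadic partitions. Moreover,
\begin{equation}\label{eq:lower}
\kappa_1(K_g)\ge\frac{\cE(g)}{4(1+\sqrt{\cE(g)})}.
\end{equation}
\end{lemma}
\begin{proof}
For $f,\tilde f\in V_\pi$, the function $\tilde fF-f\tilde F$ is constant on the $b$th cell, with value
\[
w_b=\bigl(\tilde F(u_b)F(u_{b-1})-F(u_b)\tilde F(u_{b-1})\bigr)/\ell_b.
\]
Since $w_1=w_k=0$, \eqref{eq:Kpi} gives
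\[
\langle\tilde f,(K_g^\pi-K_g^{\pi*})f\rangle=\sum_{b=2}^{k-1}(g(u_b)-g(u_{b-1}))w_b.
\]
Take $f,\tilde f$ to be independent standard Gaussian vectors in $V_\pi$. Then $\EE F(u)F(v)=u(1-v)$ for partition points $u\le v$. It follows that $\EE w_bw_{b'}=0$ for $b\ne b'$ and $\EE w_b^2=2u_{b-1}(1-u_b)/\ell_b$. Hence $\|K_g^\pi-K_g^{\pi*}\|_\HS^2=2\cE^\pi(g)$, and \eqref{eq:anti} gives \eqref{eq:discrete}.

Let $\cE(g)<\infty$. By Cauchy--Schwarz,
\begin{equation}\label{eq:growth}
|g(u)-g(1/2)|^2\le\cE(g)\,\Bigl|\log\frac u{1-u}\Bigr|.
\end{equation}
For $f\in L^2_0$ we have $F(u)=\langle f,\mathbf 1_{[0,u]}-u\rangle$, and $\|\mathbf 1_{[0,u]}-u\|^2=u(1-u)$. So $f\mapsto g'F$ has squared Hilbert--Schmidt norm $\cE(g)$, and $gF$ vanishes at $0$ and $1$. Integration by parts gives $\int g'F=-\langle g,f\rangle$. Applying $\Pi$ therefore removes exactly $\Var g$ from the squared norm.

Integration by parts on each cell shows that $K_g^\pi$ is the compression of $K_g$ to $V_\pi$. This gives the convergence, and $\|K^\pi_g\|\le\sqrt{\cE(g)}$. By Fatou's lemma, $\liminf\cE^\pi(g)\ge\cE(g)$ along the dyadic partitions. Passing to the limit in \eqref{eq:discrete} proves \eqref{eq:lower}.
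\end{proof}

\subsection{Reduction to one observation}

Suppose $P_S$ is atomless and $T_S\ll P_S$. Put $X_i=\Phi(\alpha_i)$ for $i\le m$ and $Y_j=\Phi(\alpha_{m+j})$ for $j\le n$. Under $\TT$ these variables are almost surely distinct and ordered as the scores are. Passing to them cannot increase divergence. Conversely, any density in these variables lifts to $\ZZ^{m+n}$ with the same divergence and the same constraints. We may therefore work on $[0,1]^{m+n}$.

Let $\PP$ be the uniform law there, so that $d\TT/d\PP=\exp\sum_jh(Y_j)$. The blind spot consists of the laws under which $X=(X_1,\dots,X_m)$ and $\sigma$ each have their $\PP$-law. Write $Y=Y_1$ and $R=|\{i:X_i<Y\}|$. For a function $\phi(X,Y)$ with all exponential moments finite under $\PP$, define
\[
\Gamma_n(\phi)=\frac1n\sup_\QQ\Bigl\{(\EE_\QQ-\EE_\PP)\sum_{j\le n}\phi(X,Y_j)-D(\QQ\|\PP)\Bigr\},
\]
the supremum being over $\QQ\in\cB_{m,n}$ with $D(\QQ\|\PP)<\infty$. The functional $\Gamma_n$ is convex. A function on $(0,1)$ is regarded as a function of $Y$.

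If $\cE(h)<\infty$, then \eqref{eq:growth} gives $h(Y)$ all exponential moments under both $\PP$ and $\TT$. Finite divergence from either law thus makes $\sum_jh(Y_j)$ integrable, and $D(\QQ\|\TT)=D(\QQ\|\PP)-\EE_\QQ\sum_jh(Y_j)$. Hence
\begin{equation}\label{eq:variational}
\gamma_{m,n}=\Gamma_n(h)\qquad\text{if }\cE(h)<\infty.
\end{equation}

\begin{lemma}[One observation]\label{lem:one}
Let $\Delta=\phi(X,Y)-a_1(X)-a_2(R)$ with $a_1,a_2$ bounded. Then $\Gamma_n(\phi)\le\EE_\PP(e^\Delta-1-\Delta)$ for every $n$.
\end{lemma}
\begin{proof}
Let $\Delta_j$ be $\Delta$ with $Y_j$ in place of $Y$. Under $\PP$ the $Y_j$ are independent given $X$, and $X$ has the same law under $\QQ$. Superadditivity and the variational formula for divergence give
\[
D(\QQ\|\PP)\ge\sum_jD(\QQ_{X,Y_j}\|\PP_{X,Y_j})\ge\sum_j\bigl(\EE_\QQ\Delta_j-\log\EE_\PP e^\Delta\bigr).
\]
The terms $a_1$ and $a_2$ have the same means under $\QQ$ and $\PP$. So $\Gamma_n(\phi)\le\log\EE_\PP e^\Delta-\EE_\PP\Delta$, and $\log y\le y-1$ finishes the proof.
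\end{proof}

\begin{lemma}[Energy bound]\label{lem:energy}
There is an absolute constant $C$ such that $\Gamma_n(g)\le C/m$ for all $m,n$ and all $g$ with $\cE(g)\le1$.
\end{lemma}
\begin{proof}
We use the Poincar\'e inequality of \citet[Section 4]{bobkov}: a log-concave law on $\mathbb R$ with variance $v$ satisfies $\Var f\le12v\,\EE(f')^2$.

Put $t=\log(u/(1-u))$ and let a dot denote $d/dt$, so that $\cE(g)=\int\dot g^2dt$. Given $R$, the law of $Y$ is $\mathrm{Beta}(R+1,m-R+1)$. In the coordinate $t$ its density is proportional to $e^{(R+1)t}(1+e^t)^{-m-2}$, which is log-concave. Its variance is
\[
v_R=\sum_{i\ge R+1}i^{-2}+\sum_{i\ge m-R+1}i^{-2}\le\frac2{R+1}+\frac2{m-R+1}\le4.
\]
Given $Y=u$, the law of $R$ is $\mathrm{Bin}(m,u)$, so $\EE[v_R\mid Y=u]\le2/((m+1)u(1-u))$. For every $\phi$ of finite energy we obtain
\begin{equation}\label{eq:condvar}
\EE\Var(\phi(Y)\mid R)\le24\,\cE(\phi)/(m+1).
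\end{equation}

Write $g=(g_1+g_2)/2$, where $\dot g_1=2\dot g\,\mathbf 1\{|\dot g|\le1/20\}$. Both functions have energy at most $4$. Also $|\dot g_1|\le1/10$ and $\int|\dot g_2|dt\le40$. By convexity it suffices to treat each. For $g_2$, apply Lemma~\ref{lem:one} with $\Delta=g_2(Y)-\EE[g_2(Y)\mid R]$. Since $|\Delta|\le40$, the bound follows from \eqref{eq:condvar}.

For $g_1$ we adapt the usual passage from a Poincar\'e inequality to exponential integrability. Work conditionally on $R$, and let $\Delta$ be $g_1(Y)$ minus a median. Put $f=\operatorname{sgn}(\Delta)(e^{|\Delta|/2}-1)$, which is square integrable by \eqref{eq:growth}. The function $f-\Delta/2$ has median zero, and its $t$-derivative is at most $|f|/20$ in absolute value. A variable with median zero has second moment at most twice its variance. Hence
\[
\EE(f-\Delta/2)^2\le2\cdot48\,\EE f^2/400\le\EE f^2/4.
\]
By the triangle inequality, $\EE f^2\le\EE\Delta^2\le2\Var g_1(Y)$. Now use $e^\Delta-1-\Delta\le2f^2$, average over $R$, and apply \eqref{eq:condvar} and Lemma~\ref{lem:one}.
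\end{proof}

\subsection{The block problem}

Fix $g\in L^1$ and an admissible $\pi$, and let $m$ be large. Put $i_b=\lfloor(m+1)u_b\rfloor$, $X_{(0)}=0$ and $X_{(m+1)}=1$. The $b$th \emph{block} is the interval $(X_{(i_{b-1})},X_{(i_b)})$ between order statistics of $X$. Let $L_b$ be its length, $N_b$ the number of $Y_j$ in it, and $H_b$ the mean of $g$ on it. Then $H$ is a function of $L$, and $N$ is a function of $\sigma$. Under $\PP$, $L$ is Dirichlet with parameters $i_b-i_{b-1}$, and $N$ is multinomial$(n,L)$ given $X$.

Every coupling $q$ of the $\PP$-laws of $L$ and $N$ extends to a member of $\cB_{m,n}$: draw $(L,N)$ from $q$ and the rest from $\PP(\cdot\mid L,N)$. Indeed, under $\PP$ the law of $X$ given $(L,N)$ depends only on $L$. The law of $\sigma$ given $(L,N)$ depends only on $N$, because the clean and later points inside each block are IID uniform. The extension has divergence $D(q\|\PP_{L,N})$ from $\PP$. Define
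\[
\Gamma_n^\pi(g)=\frac1n\sup_q\Bigl\{(\EE_q-\EE_\PP)\sum_bN_bH_b-D(q\|\PP_{L,N})\Bigr\}.
\]
Under the extension, $\EE\sum_jg(Y_j)=\EE_q\sum_bN_bH_b$. The terms are integrable because $\EE L_b^{-1}<\infty$ for large $m$. Thus, with no condition on the energy,
\begin{equation}\label{eq:blocklower}
\gamma_{m,n}\ge\Gamma^\pi_n(h).
\end{equation}
Let $B$ be the index of the block containing $Y$, which is a function of $R$, and put $g^\pi(X,Y)=H_B$. For bounded $g$, extension and data processing give
\begin{equation}\label{eq:blockequal}
\Gamma_n(g^\pi)=\Gamma_n^\pi(g).
\end{equation}

We need two known facts about entropic transport, and recall their short proofs. For square-integrable random vectors in a Euclidean space, let
\[
\mathcal V(\eta,\zeta)=\sup\{\EE\langle\eta,\zeta\rangle-I(\eta;\zeta)\},
\]
where the supremum is over couplings of their laws and $I$ is mutual information. If $\zeta$ is a function of another variable, we may equally couple $\eta$ with that variable and charge their mutual information. This follows from data processing in one direction and conditionally independent extension in the other.

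First, $\mathcal V$ is continuous in the two laws for the Wasserstein distance $W_2$ \citep{en}. To see this, pass each coordinate of a coupling independently through an optimal transport kernel. The mutual information does not increase, and Cauchy--Schwarz controls the change in $\EE\langle\eta,\zeta\rangle$. The same argument applies without the term $I$.

Second, let $\xi,\xi'$ be standard Gaussian, let $\beta>0$, and let $M$ be a square matrix with singular values $s_j$. Then \citep[cf.][]{janati}
\begin{equation}\label{eq:gauss}
\mathcal V(\beta\xi',M\xi)=\sum_j\psi(\beta s_j),\qquad\psi(y)=\max_{|r|<1}\bigl\{yr+\tfrac12\log(1-r^2)\bigr\}.
\end{equation}
Indeed, in singular bases $\EE\langle\xi',M\xi\rangle=\sum_js_jr_j$, where $r_j=\EE\xi_j'\xi_j$. Subadditivity of entropy and Gaussian maximum entropy give $I(\xi';\xi)\ge-\frac12\sum_j\log(1-r_j^2)$, with equality for independent Gaussian pairs. Note that $\psi'(y)=2y/(1+\sqrt{1+4y^2})$.

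\begin{lemma}[Limits of the block problem]\label{lem:blocks}
As $m\to\infty$:
\begin{enumerate}
\item[(i)] $\liminf m\inf_n\Gamma_n^\pi(g)\ge\kappa_1(K_g^\pi)$;
\item[(ii)] if $n/(m+n)\to\lambda\in(0,1)$, then $m\Gamma_n^\pi(g)\to\kappa_\lambda(K_g^\pi)$;
\item[(iii)] if $g$ is bounded, then $\limsup m\sup_n\Gamma_n^\pi(g)\le\kappa_0(K_g^\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $K=K_g^\pi$. By the Dirichlet central limit theorem,
\[
\xi_m=\sqrt m\,\bigl((L_b-\EE L_b)/\ell_b\bigr)_b
\]
converges in law, with all moments, to a standard Gaussian vector $\xi$ in $V_\pi$. Also $\EE L=\ell+O(1/m)$, and each fixed moment of $1/L_b$ is bounded for large $m$.

The primitive of $g$ is bounded, and is differentiable at the interior points of $\pi$. So $H$ is differentiable at $L=\ell$ along the simplex, and $|H-\bar g|\le C|L-\ell|/\min_bL_b$. The derivative of $\Pi H$ in the direction $(\ell_bf_b)_b$ is $Kf$, by \eqref{eq:Kpi}. The vector $\log L-\log\ell$ obeys the same bound, and its derivative in that direction is $f$. The delta method and uniform integrability give, in mean square,
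\begin{equation}\label{eq:delta}
\sqrt m\,\Pi(H-\bar g)-K\xi_m\to0,\qquad\sqrt m\,\Pi(\log L-\log\ell)-\xi_m\to0.
\end{equation}
The same limits hold if $H$ and $\log L$ are centred at their means. Let $\zeta_m$ be the centred version of $\sqrt m\,\Pi(H+\log L)$. Then $(\xi_m,\zeta_m)\to(\xi,(\Id+K)\xi)$ in $W_2$.

(i) Couple $L$ in any way with a vector $L'$ of the same law. Given both, let $N$ be multinomial$(n,L')$. This defines a coupling $q$, and by convexity
\[
D(q\|\PP_{L,N})\le n\,\EE\sum_bL'_b\log(L'_b/L_b).
\]
Let $\xi'_m$ be formed from $L'$ as $\xi_m$ is from $L$. Since $\EE L_b'\log L_b'=\EE L_b\log L_b$, for every $n$ we get
\[
m\Gamma_n^\pi(g)\ge m\,\EE\sum_b(L'_b-L_b)(H_b+\log L_b)=\EE\langle\xi_m',\zeta_m\rangle-\EE\langle\xi_m,\zeta_m\rangle.
\]
Take the supremum over couplings. By $W_2$-continuity, its limit is at least $\EE\langle U^*\xi-\xi,(\Id+K)\xi\rangle$ for every orthogonal $U$. Now use \eqref{eq:finite}.

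(ii) Here $n/m\to c=\lambda/(1-\lambda)$. Put $\eta_m=m^{-1/2}((N_b-\EE N_b)/\ell_b)_b$. Under $\PP$, the multinomial central limit theorem gives $(\xi_m,\eta_m)\to(\xi,c\xi+\sqrt c\,\xi'')$ in $W_2$, where $\xi''$ is an independent copy of $\xi$. The limit of $\eta_m$ has covariance $\beta^2\Id$, with $\beta=\sqrt{c(1+c)}$.

Write $\Cov_q(N,H)=\sum_b\Cov_q(N_b,H_b)$, and likewise for other vectors. Let $I_q$ be the mutual information of $L$ and $N$ under $q$. The log-density of $\PP_{L,N}$ with respect to the product of its marginals is $\sum_bN_b\log L_b$ plus a function of $N$. Therefore
\[
D(q\|\PP_{L,N})=\bigl[\Cov_\PP(N,\log L)-I_\PP\bigr]-\bigl[\Cov_q(N,\log L)-I_q\bigr],
\]
with all terms finite. The left side is non-negative, so the first bracket is the supremum of the second. Hence
\begin{align*}
n\Gamma_n^\pi(g)={}&\sup_q\{\Cov_q(N,H+\log L)-I_q\}\\
&-\sup_q\{\Cov_q(N,\log L)-I_q\}-\Cov_\PP(N,H).
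\end{align*}
The first supremum is $\mathcal V(\eta_m,\zeta_m)$, and the second is the same quantity for $g=0$. By \eqref{eq:delta}, continuity of $\mathcal V$ and \eqref{eq:gauss},
\[
m\Gamma_n^\pi(g)\to\frac1c\sum_j\bigl(\psi(\beta s_j)-\psi(\beta)\bigr)-\tr K,
\]
where $s_j$ are the singular values of $\Id+K$ on $V_\pi$. Since $(\beta/c)\psi'(\beta t)=\rho_\lambda(t)$, the limit is $\kappa_\lambda(K)$ by \eqref{eq:finite}.

(iii) The variable $\Delta=(\Pi(H-\bar g))_B$ differs from $g^\pi$ by a function of $X$ and a function of $R$. It is uniformly bounded, and $\EE|\Delta|^3=O(m^{-3/2})$. Since $\PP(B=b\mid X)=L_b$, \eqref{eq:delta} gives $m\EE\Delta^2\to\EE\|K\xi\|^2=\|K\|_\HS^2$. Apply \eqref{eq:blockequal} and Lemma~\ref{lem:one}.
\end{proof}

\begin{lemma}[What the blocks miss]\label{lem:remainder}
Let $g\in C^2[0,1]$, and let $\pi$ have $k$ equal cells. Then $\limsup_mm\sup_n\Gamma_n(g-g^\pi)\le C_g/k$, where $C_g$ depends only on $g$.
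\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:one} with $\Delta=[g(Y)-g(R/m)]-[H_B-\bar g_B]$. As $|\Delta|\le4\|g\|_\infty$, it suffices to bound $\EE\Delta^2$. Put $e=Y-R/m$ and $e_b=X_{(i_b)}-u_b$. For $s\in[0,1]$, put $v(s)=(1-s)u_{B-1}+su_B$ and $e(s)=(1-s)e_{B-1}+se_B$. Then
\[
\Delta=\int_0^1\Bigl([g(R/m+e)-g(R/m)]-[g(v(s)+e(s))-g(v(s))]\Bigr)ds.
\]
The derivative $g'$ is bounded and Lipschitz, and $|R/m-v(s)|\le1/k+1/m$. Hence
\[
|\Delta|\le C_g\bigl(|e-e_{B-1}|+|e-e_B|+|e|(1/k+1/m)\bigr).
\]
Given $R$, the points $X_{(i_{B-1})},Y,X_{(i_B)}$ are distributed as the order statistics of ranks $i_{B-1},R+1,i_B+1$ in a uniform sample of size $m+1$. Ranks $0$ and $m+2$ stand for the endpoints. So $e,e_{B-1},e_B$ have conditional means $O(1/m)$. A difference of uniform order statistics $j$ ranks apart has variance at most $j/m^2$. Therefore $\EE\Delta^2\le C_g(1/(km)+1/m^2)$.
\end{proof}

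\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The bounds on $\kappa_\lambda(K_h)$ come from Lemmas~\ref{lem:kappa} and~\ref{lem:operator}. We show that $m\gamma_{m,n}\to\kappa_\lambda(K_h)$.

\emph{Lower bound for $\lambda>0$.} By \eqref{eq:blocklower} and Lemma~\ref{lem:blocks}(i)--(ii), $\liminf m\gamma_{m,n}\ge\kappa_\lambda(K_h^\pi)$ for each dyadic $\pi$. Refining $\pi$ gives $\kappa_\lambda(K_h)$.

\emph{Upper bound for $\lambda<1$.} Fix $\eps\in(0,1/4)$. Approximating $h'$ in $L^2(u(1-u)du)$, choose $g\in C^2[0,1]$ with $\cE(h-g)\le\eps^2$. Let $\pi$ be dyadic with $k$ cells. By \eqref{eq:variational} and convexity,
\[
\gamma_{m,n}\le(1-2\eps)\,\Gamma_n\Bigl(\frac{g^\pi}{1-2\eps}\Bigr)+\eps\,\Gamma_n\Bigl(\frac{g-g^\pi}\eps\Bigr)+\eps\,\Gamma_n\Bigl(\frac{h-g}\eps\Bigr).
\]
Apply \eqref{eq:blockequal} and Lemma~\ref{lem:blocks}(ii)--(iii) to the first term, Lemma~\ref{lem:remainder} to the second, and Lemma~\ref{lem:energy} to the third. This gives
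\[
\limsup m\gamma_{m,n}\le(1-2\eps)\,\kappa_\lambda\Bigl(\frac{K_g^\pi}{1-2\eps}\Bigr)+\frac{C_{g,\eps}}k+C\eps.
\]
Let $k\to\infty$ and then $\eps\to0$. Since $\|K_h-K_g\|_\HS\le\eps$, the right side tends to $\kappa_\lambda(K_h)$.

\emph{The two remaining bounds.} The limit is now proved for $\lambda\in(0,1)$. If $\lambda=0$, then for each $c>0$ Theorem~\ref{thm:change}(i) gives $\gamma_{m,n}\ge\gamma_{m,\lceil cm\rceil}$ for large $m$. Let $m\to\infty$ and then $c\to0$, using continuity in $\lambda$. If $\lambda=1$, the inequality is reversed and we let $c\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: a singular part.} Let $T_S=T^a+T^s$ be the Lebesgue decomposition with respect to $P_S$, and suppose $T^s\ne0$. The log-sum inequality gives $\sum_iP_S(J_i)\log(P_S(J_i)/T^a(J_i))\le d$. Combining this with \eqref{eq:gapcost},
\[
\gamma_{m,n}\ge\EE\sum_iP_S(J_i)\log\Bigl(1+\frac{T^s(J_i)}{T^a(J_i)}\Bigr).
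\]
Fix $\eps>0$. Since $\max_iP_S(J_i)\to0$ in probability and $T^a\ll P_S$, the event $\max_iT^a(J_i)\le\eps$ has probability tending to one. On this event, concavity of the logarithm bounds the sum below by
\[
\log(1+1/\eps)\int P_S(J(y))\,T^s(dy),
\]
where $J(y)$ is the gap containing $y$. Each $y$ lies in an interval of $P_S$-mass $1/(2m)$, and this interval contains no clean score with probability at least $1/2$. Hence $\liminf m\gamma_{m,n}\ge\frac14T^s(\mathbb R)\log(1+1/\eps)$. Letting $\eps\to0$ settles this case.

Now let $T_S\ll P_S$, and suppose $M:=\liminf m\gamma_{m,n}<\infty$. We must show that $\cE(h)<\infty$. By \eqref{eq:blocklower} and Lemma~\ref{lem:blocks}(i),
\begin{equation}\label{eq:bounded}
\kappa_1(K_h^\pi)\le M\qquad\text{for every admissible }\pi.
\end{equation}

\emph{Step 2: local regularity.} Fix Lebesgue points $0<a<a'<1$ of $h$. Constants in this step may depend on $h,a,a',M$, but not on $\eps$. For small $\eps>0$, let the interior points of $\pi$ be the points in $(a,a')$ of a uniformly shifted grid of spacing $\eps$. This partition is almost surely admissible. Put
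\begin{gather*}
\Sigma=\frac1\eps\sum_{b=2}^{k-1}(h(u_b)-h(u_{b-1}))^2,\qquad
\delta=\max_{2\le b\le k-1}|h(u_{b-1})-\bar h_b|,\\
\delta'=|h(u_1)-\bar h_1|+|h(u_{k-1})-\bar h_k|.
\end{gather*}
Before $\Pi$ is applied, an interior entry of \eqref{eq:Kpi} equals
\[
(h(u_{b-1})-\bar h_b)f_b+(h(u_b)-h(u_{b-1}))F(u_b)/\eps.
\]
The end entries are $(h(u_1)-\bar h_1)f_1$ and $(h(u_{k-1})-\bar h_k)f_k$. Since $|F|\le\|f\|$, we get $\|K_h^\pi\|\le\sqrt\Sigma+\delta+\delta'$. Also $\cE^\pi(h)\ge a(1-a')\Sigma$. Substituting in \eqref{eq:discrete}, using \eqref{eq:bounded} and absorbing $\sqrt\Sigma$, we find
\[
\Sigma\le C(1+\delta+\delta').
\]

We now average over the shift. The points $u_1$ and $u_{k-1}$ are uniform on $(a,a+\eps)$ and $(a'-\eps,a')$. As $a$ and $a'$ are Lebesgue points, $\EE\delta'\le C$. Put $\Omega(\eps)=\int_a^{a'-\eps}(h(u+\eps)-h(u))^2du$. Then
\[
\frac{\Omega(\eps)}{\eps^2}=\EE\Sigma\le C(1+\EE\delta),\qquad
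\EE\delta\le\frac{2\|h\|_1}\eps,\qquad
\EE\delta^2\le\frac1{\eps^2}\int_0^\eps\Omega(s)\,ds.
\]
The last two bounds follow by replacing the maximum with a sum, and the third also uses Jensen's inequality. The first two give $\Omega(\eps)\le C\eps$ for all small $\eps$. The third then gives $\EE\delta^2\le C$, and the first improves to $\Omega(\eps)\le C\eps^2$. By the difference-quotient criterion, $h$ has a locally square-integrable weak derivative on $(a,a')$. This holds for all such $a,a'$, so it holds on $(0,1)$. We take the continuous version of $h$.

\emph{Step 3: the endpoints.} For $0<a<a'<1$, put $g(u)=h(a+(a'-a)u)$. It has finite energy by Step 2. Map a dyadic partition $\pi'$ affinely onto $[a,a']$, and add the cells $[0,a]$ and $[a',1]$ to obtain $\pi$. By \eqref{eq:Kpi}, the compression of $K_h^\pi$ to the functions in $V_\pi$ supported in $[a,a']$ is orthogonally equivalent, by rescaling, to $K_g^{\pi'}$. Lemma~\ref{lem:kappa} and \eqref{eq:bounded} give $\kappa_1(K_g^{\pi'})\le M$. Refining $\pi'$ gives $\kappa_1(K_g)\le M$. By \eqref{eq:lower}, the energy
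\[
\cE(g)=\int_a^{a'}\frac{(u-a)(a'-u)}{a'-a}\,h'(u)^2\,du
\]
is bounded in terms of $M$ alone. Let $a\downarrow0$ and $a'\uparrow1$. Fatou's lemma gives $\cE(h)<\infty$.
\end{proof}

\end{document}
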